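# A SHORT PROOF OF A CORRECTED MULTIPLIER RULE FOR NONSMOOTH INTERVAL-VALUED SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karush–Kuhn–Tucker theorem of Jennane, Kalmoun and Lafhim for interval-valued multiobjective semi-infinite programs is false as stated, even after its erratum. We keep its hypotheses (a locally star-shaped feasible set, upper semi-regular convexificators and Abadie's constraint qualification) and prove, by one nearest-point argument, a weaker rule that also involves the horizon directions of the objective convexificators. The original inclusion follows, with a corrected normalization, under three further conditions. Two of them hold automatically when the objective convexificators are bounded, and the third is closedness of the cone generated by the active constraint convexificators. Examples show that none of these four amendments can be omitted.

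**Mathematics Subject Classification.** 49J52, 90C29, 90C34, 90C46.

**Keywords.** Multiobjective semi-infinite programming, interval-valued functions, convexificators, Abadie's constraint qualification, horizon directions.

## 1. INTRODUCTION

Interval-valued programs model data that are known only to lie between two bounds. When the bounding functions are not locally Lipschitz, optimality conditions can be expressed through convexificators [1, 9], which are closed but possibly unbounded sets. Kabgani and Soleimani-damaneh [10] used them for multiobjective semi-infinite programs. Jennane, Kalmoun and Lafhim [7] treated interval-valued objectives and constraints, and their main result, Theorem 4.5, is a Karush–Kuhn–Tucker (KKT) condition for weak efficiency.

That result has been disputed. Gadhi and Ichatouhane [3] declared it false, gave counterexamples to results on which it rests, and proposed a new formulation with a short proof. The erratum [8] amended the definition of the interval order and maintained that all results of [7] are then correct; see also the reply [4]. We know [3, 4, 8] only from their abstracts and opening lines. We therefore claim no priority over them and make no line-by-line comparison with the proof in [3].

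The theorem of [7] cannot be proved as stated, with either definition of the order. Example 5.1 refutes it with one continuous objective and one smooth convex constraint. In its place we prove two results.

- Theorem 4.1 needs no hypothesis beyond those of [7]. Its conclusion is weaker, because horizon directions of the objective convexificators may enter the multiplier rule.
- Theorem 4.2 gives the inclusion of [7], with its bound of $n$ active constraints, under three additional conditions and with a corrected normalization. Each of these amendments is needed.

The main proof maps the objective convexificators into the unit ball and takes a point of least norm. It dispenses with the bicriteria reformulation, the normal cone formula, and the calculus of support functions and closures used in [7].

The ingredients are classical. Least-norm points are the standard route to separation and to common descent directions (see, e.g., [2]). The map into the unit ball is a form of the cosmic compactification of Rockafellar and Wets [13, Chapter 3]. Luc [11] used recession directions of unbounded generalized derivatives in multiplier rules. Condition (a) of Theorem 4.2 is an analogue of the basic qualification of non-Lipschitz optimization [6, 13], and condition (c) is familiar from linear semi-infinite programming [5].

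Section 2 fixes the notation, and Section 3 states the problem and the claim of [7]. The two theorems are proved in Section 4. The counterexamples are in Section 5, and Section 6 concludes.

## 2. PRELIMINARIES

For $M\subseteq\mathbb R^n$, we write $\operatorname{co}M$ for the convex hull, $\operatorname{cl}M$ for the closure, and $\operatorname{cone}M$ for the set of finite nonnegative combinations of elements of $M$, including $0$. The polar is $M^\circ=\{d:\langle\xi,d\rangle\le0\ \forall\xi\in M\}$. The tangent cone to $\Omega$ at $\bar x\in\Omega$ is
$$T_\Omega(\bar x)=\{d:\exists s_m\downarrow0,\ \exists d_m\to d,\ \bar x+s_md_m\in\Omega\}.$$

**Definition 2.1.** The set $\Omega$ is *locally star-shaped* at $\bar x\in\Omega$ if, for each $x\in\Omega$, we have $\bar x+\tau(x-\bar x)\in\Omega$ for all sufficiently small $\tau>0$.

**Definition 2.2** ([1, 9]). A closed set $\partial^*f(\bar x)$ is an *upper semi-regular convexificator* (USRC) of $f:\mathbb R^n\to\mathbb R$ at $\bar x$ if
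$$f^+(\bar x,d):=\limsup_{\tau\downarrow0}\frac{f(\bar x+\tau d)-f(\bar x)}{\tau}\le\sup_{\xi\in\partial^*f(\bar x)}\langle\xi,d\rangle\qquad\forall d\in\mathbb R^n.$$

Taking $d=0$ shows that a USRC is nonempty.

**Definition 2.3.** A *horizon direction* of $M$ is a limit of vectors $\xi_m/\|\xi_m\|$ with $\xi_m\in M$ and $\|\xi_m\|\to\infty$. The *recession cone* of a nonempty closed convex set $W$ is the convex cone $\operatorname{rec}W=\{u:W+su\subseteq W\ \forall s\ge0\}$.

A bounded set has no horizon directions. We use three textbook facts about $\mathbb R^n$ (see [12]).

- **(F1)** The convex hull of a compact set is compact.
- **(F2)** A nonempty closed convex set $W$ has a point $z$ of least norm, and $\langle w,z\rangle\ge\|z\|^2$ for all $w\in W$.
- **(F3)** Every element of $\operatorname{cone}M$ is a nonnegative combination of at most $n$ elements of $M$ (Carathéodory).

Finally, as in [8], $[a^L,a^U]\le_{LU}[b^L,b^U]$ means $a^L\le b^L$ and $a^U\le b^U$. We write $<_{LU}$ when both inequalities are strict.

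## 3. THE PROBLEM AND THE ORIGINAL STATEMENT

Let $T$ be any index set. Let $F_k=[F_k^L,F_k^U]$, $k=1,\dots,p$, and $G_t=[G_t^L,G_t^U]$, $t\in T$, be interval-valued functions on $\mathbb R^n$, and let $A_t=[A_t^L,A_t^U]$ be intervals. The problem is
$$\min\,(F_1(x),\dots,F_p(x))\quad\text{on}\quad\Omega=\{x:G_t(x)\le_{LU}A_t\ \forall t\in T\}.\tag{3.1}$$

Put $\varphi_k=F_k^L$ and $\varphi_{p+k}=F_k^U$. A point $\bar x\in\Omega$ is a *weak efficient solution* if no $x\in\Omega$ satisfies $F_k(x)<_{LU}F_k(\bar x)$ for all $k$. Equivalently, no $x\in\Omega$ satisfies $\varphi_j(x)<\varphi_j(\bar x)$ for all $j=1,\dots,2p$. Set
$$g_t=\max\{G_t^L-A_t^L,\;G_t^U-A_t^U\},\qquad T(\bar x)=\{t\in T:g_t(\bar x)=0\}.$$

The following hypotheses are all made in [7, Theorem 4.5].

**Assumption 3.1.**

1. $\Omega$ is locally star-shaped at $\bar x$.
2. Each $\varphi_j$ has a USRC $C_j=\partial^*\varphi_j(\bar x)$.
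3. Each $g_t$ has a USRC at $\bar x$, and Abadie's constraint qualification (ACQ) holds:
$$\Gamma^\circ\subseteq T_\Omega(\bar x),\qquad\text{where }\Gamma=\bigcup_{t\in T(\bar x)}\partial^*g_t(\bar x).$$
4. Each $G_t^L$ and $G_t^U$ has a USRC at $\bar x$, and $\partial^*g_t(\bar x)\subseteq\operatorname{co}\big(\partial^*G_t^L(\bar x)\cup\partial^*G_t^U(\bar x)\big)$.

That theorem claims that, at a weak efficient solution $\bar x$, there are $T'\subseteq T(\bar x)$ with $|T'|\le n$ and nonnegative multipliers such that
$$\begin{aligned}0\in\operatorname{cl}\Big[&\lambda_1\sum_k\alpha_k\operatorname{co}\partial^*F_k^L(\bar x)+\lambda_2\sum_k\beta_k\operatorname{co}\partial^*F_k^U(\bar x)\\&+\sum_{t\in T'}\mu_t\big(\gamma_t^L\operatorname{co}\partial^*G_t^L(\bar x)+\gamma_t^U\operatorname{co}\partial^*G_t^U(\bar x)\big)\Big],\end{aligned}\tag{3.2}$$
$$\lambda_1+\lambda_2=\sum_k\alpha_k=\sum_k\beta_k=1,\tag{3.3}$$
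$$\sum_{t\in T'}\gamma_t^L=\sum_{t\in T'}\gamma_t^U=1.\tag{3.4}$$

**Remark 3.2.** There is one more hypothesis in [7]. Let $f_1=\max_k(F_k^L-F_k^L(\bar x))$ and $I^L=\{k:F_k^L(\bar x)=f_1(\bar x)\}$, and define $f_2$ and $I^U$ likewise from the upper endpoints. It is assumed that $f_1$ and $f_2$ have USRCs contained in
$$\operatorname{co}\bigcup_{k\in I^L}\partial^*F_k^L(\bar x)\quad\text{and}\quad\operatorname{co}\bigcup_{k\in I^U}\partial^*F_k^U(\bar x),$$
respectively, and the sums over $k$ are restricted to $I^L$ and $I^U$.

If all $\varphi_j$ vanish at $\bar x$, as in all our examples, then $I^L=I^U=\{1,\dots,p\}$. The hypothesis is then automatic, since the union of the USRCs is a USRC of the maximum. We do not need this hypothesis, and we sum over all $k$. Remark 4.3 recovers the restricted sums when it is assumed.

## 4. NECESSARY CONDITIONS FOR WEAK EFFICIENT SOLUTIONS

Let $S=C_1\cup\dots\cup C_{2p}$, let $H$ be the set of horizon directions of $S$, and let $K=\operatorname{cl}\operatorname{cone}\Gamma$.

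**Theorem 4.1.** *Let $\bar x$ be a weak efficient solution of (3.1) satisfying Assumption 3.1(1)–(3). Then*
$$0\in\operatorname{co}(S\cup H)+K.\tag{4.1}$$

*Proof.* Let
$$E=\operatorname{cl}\Big\{\frac{\xi}{1+\|\xi\|}:\xi\in S\Big\}.$$
By (F1), $\operatorname{co}E$ is a compact subset of the unit ball, so $\operatorname{co}E+K$ is closed and convex. Let $z$ be its point of least norm. Suppose that $z\ne0$, and put $\varepsilon=\|z\|^2/2$. By (F2),
$$\langle e+r\eta,z\rangle\ge2\varepsilon\qquad(e\in E,\ \eta\in\Gamma,\ r\ge0),$$
and $\langle e,z\rangle\ge2\varepsilon$ for all $e\in E$, since $0\in K$.

Letting $r\to\infty$ gives $-z\in\Gamma^\circ$. By ACQ, there are $s>0$ and $d$ with $\bar x+sd\in\Omega$ and $\|d+z\|\le\varepsilon$. For $e\in E$ we then have
$$\langle e,d\rangle=\langle e,d+z\rangle-\langle e,z\rangle\le-\varepsilon .$$
Hence $\langle\xi,d\rangle\le-\varepsilon(1+\|\xi\|)\le-\varepsilon$ for all $\xi\in S$, and so $\varphi_j^+(\bar x,d)\le-\varepsilon$ for every $j$. For small $\tau>0$, the point $\bar x+\tau d$ thus strictly decreases every $\varphi_j$. It is also feasible, because $\Omega$ is locally star-shaped. This contradicts weak efficiency, so $0\in\operatorname{co}E+K$.

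Finally, let $e=\lim\xi_m/(1+\|\xi_m\|)\in E$. Along a subsequence, either $\xi_m$ converges in the closed set $S$, or $\|\xi_m\|\to\infty$ and $e\in H$. So each point of $E$ is a positive multiple of a point of $S\cup H$. Since $K$ is a cone, rescaling the coefficients gives (4.1). $\square$

Rule (4.1) is of Fritz John type, as all the weight may fall on $H$. Condition (a) below excludes this, and condition (b) lets the convexificators absorb the remaining horizon terms.

**Theorem 4.2.** *Let $\bar x$ be a weak efficient solution of (3.1) satisfying Assumption 3.1. Suppose that*

*(a) $\operatorname{co}H\cap(-K)=\emptyset$;*

*(b) $H\subseteq\operatorname{rec}(\operatorname{cl}\operatorname{co}C_j)$ for every $j$.*

*Then there are $w_j\ge0$ with $\sum_jw_j=1$ such that*
$$0\in\sum_{j=1}^{2p}w_j\operatorname{cl}\operatorname{co}C_j+K.\tag{4.2}$$
*Suppose in addition that*

*(c) $\operatorname{cone}\Gamma$ is closed.*

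*Then (3.2) and (3.3) hold for some $T'\subseteq T(\bar x)$ with $|T'|\le n$ and nonnegative multipliers satisfying*
$$\gamma_t^L+\gamma_t^U=1\qquad(t\in T').\tag{4.3}$$
*If all $C_j$ are bounded, then (a) and (b) hold automatically, and under (c) the closure in (3.2) can be deleted.*

*Proof.* By (a), the convex combination in (4.1) gives positive total weight to points of $S$. Dividing by that weight and grouping terms, we get
$$0=\sum_jw_j\xi_j+h+\eta,$$
where $w_j\ge0$, $\sum_jw_j=1$, $\xi_j\in\operatorname{co}C_j$, $h\in\operatorname{cone}H$ and $\eta\in K$. Choose $j$ with $w_j>0$. By (b), $\xi_j+h/w_j\in\operatorname{cl}\operatorname{co}C_j$, which proves (4.2).

Under (c), fact (F3) gives $\eta=\sum_{t\in T'}\mu_t\eta_t$ with $T'\subseteq T(\bar x)$ possibly empty, $|T'|\le n$, $\mu_t\ge0$ and $\eta_t\in\operatorname{co}\partial^*g_t(\bar x)$. By Assumption 3.1(4),
$$\eta_t\in\gamma_t^L\operatorname{co}\partial^*G_t^L(\bar x)+\gamma_t^U\operatorname{co}\partial^*G_t^U(\bar x)$$
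for nonnegative weights satisfying (4.3). Put $\lambda_1=\sum_{k\le p}w_k$ and $\lambda_2=1-\lambda_1$. Choose probability vectors $\alpha,\beta$ with $\lambda_1\alpha_k=w_k$ and $\lambda_2\beta_k=w_{p+k}$. A sum of closures lies in the closure of the sum, so (3.2) follows.

If all $C_j$ are bounded, then $H=\emptyset$. Thus (a) and (b) are void, $h=0$, and no closure is needed. $\square$

**Remark 4.3.** The proofs use Assumption 3.1(2) only through the closedness of the $C_j$ and the inequalities $\varphi_j^+(\bar x,d)\le\sup_{\xi\in S}\langle\xi,d\rangle$. We have $(F_k^L)^+(\bar x,\cdot)\le f_1^+(\bar x,\cdot)$ and $(F_k^U)^+(\bar x,\cdot)\le f_2^+(\bar x,\cdot)$ for every $k$. Under the hypothesis of Remark 3.2, those inequalities therefore persist when $S$ is formed only from the convexificators indexed by $I^L$ and $I^U$. Both theorems then hold for this smaller family, with the sums restricted as in [7].

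## 5. EXAMPLES

In every example $\bar x=0$, the objectives vanish at $0$, and $\Omega$ is convex, hence locally star-shaped. For a differentiable function we take the singleton of its gradient as USRC. A scalar objective $f$ stands for $[f,f]$. A scalar constraint $g\le0$ stands for $[g,g]\le_{LU}[0,1]$, so that $g_t=g$ and Assumption 3.1(4) holds.

In no example can $G_t(x)$ equal $A_t$. The feasible sets are therefore the same for the order of [7], which requires one strict inequality, and for the order of [8].

**Example 5.1** (condition (a) is needed). In $\mathbb R^2$, minimize
$$f(x)=x_1+\sqrt{\max\{x_2,0\}}\quad\text{subject to}\quad g(x)=x_1^2-x_2\le0 .$$
On $\Omega$ we have $f(x)\ge x_1+|x_1|\ge0$, so $0$ is a solution. The derivative $f^+(0,d)$ equals $d_1$ if $d_2\le0$ and $+\infty$ otherwise. Hence $C=\{1\}\times[0,\infty)$ is a USRC of $f$. Moreover, $\Gamma=\{(0,-1)\}$ and $\Gamma^\circ=\{d:d_2\ge0\}=T_\Omega(0)$. Thus all hypotheses of [7, Theorem 4.5] hold.

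However, under (3.3), every vector in the bracket of (3.2) has first coordinate $1$, whatever the constraint multipliers are. So **(3.2) fails**. It still fails if the constraint terms are replaced by the whole normal cone $T_\Omega(0)^\circ=\{0\}\times(-\infty,0]$, or if the closure is taken after the union over all multipliers.

Here $H=\{(0,1)\}$, so (b) and (c) hold and (a) does not. Rule (4.1) reads $0=(0,1)+(0,-1)$. The proof in [7] breaks where its inequality (4.2) is extended from feasible directions to their limits: $\sup_{\xi\in C}\langle\xi,d\rangle$ is $+\infty$ for $d_2>0$, but equals $-1$ at $d=(-1,0)$.

By contrast, take the non-Lipschitz objective $x_2+\sqrt{\max\{x_1,0\}}$ on the same set, with USRC $[0,\infty)\times\{1\}$. Then $0$ is a solution, $H=\{(1,0)\}$, and (a)–(c) all hold. So Theorem 4.2 does cover some unbounded convexificators.

**Example 5.2** (condition (b) is needed). Take $f$ and $g$ from Example 5.1 as two objectives, with the same USRCs, and let the only constraint function be identically zero. Then $\Omega=\mathbb R^2$, $\Gamma=K=\{0\}$, and ACQ, (a) and (c) hold. Since $g(x)<0$ implies $f(x)\ge0$, the origin is weak efficient.

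The bracket in (3.2) is $wC+(1-w)\{(0,-1)\}$ for some $w\in[0,1]$. If $w>0$, all its points have first coordinate $w$. If $w=0$, it is the single point $(0,-1)$. In neither case does its closure contain $0$.

**Example 5.3** (condition (c) is needed). In $\mathbb R^2$, minimize $x_2$ subject to
$$t^2x_1-tx_2\le0\qquad(t\in[0,1]).$$
All constraints are active at $0$, and
$$\Omega=\{x:x_2\ge\max\{x_1,0\}\}=T_\Omega(0)=\Gamma^\circ .$$
So $0$ is a solution and ACQ holds. Since $H=\emptyset$, so do (a) and (b).

The bracket in (3.2) is a single point $(0,1)+\sum_{t\in T'}m_t(t^2,-t)$ with $m_t\ge0$. If its first coordinate vanishes, then $m_tt=0$ for all $t\in T'$, and its second coordinate is $1$. Hence (3.2) fails, although the data are linear and $T$ is compact.

**Example 5.4** (the normalization (3.4) must be changed). In $\mathbb R$, minimize $-x$ subject to
$$[x,\;x^2-x+1]\le_{LU}[0,3].$$
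Then $\Omega=[-1,0]$ and $0$ is the solution. Near $0$ the function $g_t$ equals $x$, so $\Gamma=\{1\}$ and $\Gamma^\circ=(-\infty,0]=T_\Omega(0)$. The endpoint derivatives at $0$ are $1$ and $-1$. Assumption 3.1 and (a)–(c) all hold.

There is only one constraint, so (3.4) forces $\gamma^L=\gamma^U=1$. The bracket in (3.2) is then $\{-1+\mu-\mu\}=\{-1\}$. With (4.3) instead, $\mu=\gamma^L=1$ and $\gamma^U=0$ give (3.2).

## 6. CONCLUSIONS

Theorem 4.5 of [7] does not hold as stated, and the erratum [8] does not repair it. Under its hypotheses, a single least-norm argument gives the weaker rule (4.1). Its inclusion (3.2) is valid under conditions (a)–(c), with (4.3) in place of (3.4). In particular, it is valid when the objective convexificators are bounded and $\operatorname{cone}\Gamma$ is closed. Omitting any one of the four amendments makes the statement false. We have not examined the sufficient conditions in [7, Section 5].
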